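# TRAINING A 2-TOKEN ATTENTION IS NP-HARD ON GAUSSIAN INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work starts from the paper "Training a 2-token attention is NP-hard," whose reductions construct tokens satisfying exact linear relations. We show that the reduction need not choose the tokens at all. Draw every token independently from the standard Gaussian distribution in dimension $n$, rounded to $n$ binary places. With probability $1-o(1)$, exact fitting of a softmax head on these inputs is NP-hard under randomized reductions that write only the targets.

This holds for scalar query, key, and value with $n+O(n^\gamma)$ samples of one or two tokens, for any fixed $0<\gamma<1$. It also holds for $\Theta(n)$ samples of exactly two tokens when the key dimension is a large enough constant. In the first setting, for each fixed $\alpha>0$ and a suitable $\gamma$, it is NP-hard even to tell an exact fit from mean squared loss at least $n^{-\alpha}$, with targets in $[-1,1]$. Finally, for a scalar head and exactly two tokens, fitting within a fixed coordinatewise tolerance is NP-hard for both softmax and hardmax, at every polynomial sample size above a constant multiple of $n$.

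## 1 INTRODUCTION

Blum and Rivest (1988) proved that training a 3-node neural network is NP-complete. Anonymous (2026) recently proved a counterpart for attention: exact fitting is NP-hard for one head with scalar query, key, and value, on sequences of at most two tokens. In both papers the inputs spell out the hard instance. For example, the token representing a clause is a linear combination of its literal tokens and one auxiliary token. An arbitrarily small generic perturbation destroys these identities. The latter paper closes by asking which restrictions on the data allow efficient fitting. The first candidate is to remove all structure from the inputs: does training become tractable when the tokens are independent Gaussian vectors?

We show that it does not. For almost every list of Gaussian inputs, any Max-Cut instance of a suitable polynomially related size can be encoded in the targets alone. Exact softmax fitting is NP-hard in this sense for the model of Anonymous (2026, Theorem 1), a scalar head with sequences of length at most two. If the key dimension is a large constant, every sample can have exactly two independent tokens (Theorem 1).

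Hardness starts almost as early as it can. With fewer than $n$ samples, at most $n/2$ of which have two tokens, a scalar head fits all targets (Proposition 1). With $n+O(n^\gamma)$ samples, the problem can already be NP-hard.

The construction rests on the fact that an output lies between the values of the two tokens. A target placed close to the larger value of a reference head therefore imposes a linear inequality on nearby value maps. The normal of this inequality is random, but the reduction decides whether to impose it. We make that decision by rejection sampling, which writes a graph into the covariance of the retained normals. A Dvoretzky-type argument then shows that a low-dimensional projection of the resulting polyhedron is nearly an ellipsoid encoding the graph. A few further samples force the choice of a cut.

Two approximate versions follow. For the scalar head with one- and two-token samples, the mean squared loss gap can be $n^{-\alpha}$ for any fixed $\alpha>0$, with bounded targets (Theorem 2). Fitting within a fixed coordinatewise tolerance is NP-hard for a scalar softmax or hardmax head on exactly two tokens, at every polynomial sample size above a constant multiple of $n$ (Theorem 3).

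### 1.1 RELATED WORK

The closest result is that of Anonymous (2026), who also obtain a constant mean squared loss gap and bounded fitting parameters on their constructed inputs. Our gap is smaller, and we claim no constant bound on the parameters. In exchange, we give up all control of the inputs. Ataei (2026) reduces Max-Cut to a two-token verification problem, in which the head is given and the tokens vary.

Lower bounds for learning networks on Gaussian inputs typically restrict the algorithm to statistical queries (Goel et al., 2020) or use cryptographic assumptions (Li et al., 2024). Chen and Li (2025) give both kinds of bounds for attention on uniform Boolean inputs, with a growing number of heads. They also learn a fixed number of nondegenerate heads in polynomial time. Our results concern one head and use only worst-case assumptions about NP.

The nearest precedent for hardness on prescribed generic inputs is due to Fickus et al. (2014). They reduce Subset Sum to real phase retrieval from $n+1$ measurements in general position. There each observation leaves exactly two possible values for a linear form. A softmax observation leaves a continuum of possibilities, so a different mechanism is needed. Hardness with part of the instance fixed in advance was studied for decoding by Bruck and Naor (1990).

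Two of our tools are borrowed. The concentration and net argument in Lemma 4 follows Milman's (1971) proof of Dvoretzky's theorem. Rejection sampling is an established device in average-case reductions (Brennan et al., 2018; Bruna et al., 2021).

### 1.2 RANDOM INPUTS VERSUS RANDOM DATASETS

Our targets are chosen after the inputs are seen. The theorems therefore concern fitting a given training set. They do not assert hardness of learning a teacher chosen independently of the inputs, and they are consistent with the algorithm of Chen and Li. They show that a fitting guarantee in our regimes needs more than a Gaussian assumption on the inputs.

## 2 MODEL AND DECISION PROBLEMS

We define the head and the notion of hardness, treat small datasets, and put the source problem in geometric form.

### 2.1 SINGLE-HEAD ATTENTION LAYER

We keep the conventions of Anonymous (2026). The parameters $\Theta$ are $W_{\rm Q},W_{\rm K}\in\mathbb R^{d_{\rm K}\times n}$ and $W_{\rm V}\in\mathbb R^{d_{\rm V}\times n}$. On a sample $X$, whose columns are tokens, the output is
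$$A_{\rm S}(X;\Theta)=W_{\rm V}X\,\operatorname{softmax}(X^\top W_{\rm Q}^\top W_{\rm K}X),$$
with softmax taken in each column. The map $A_{\rm H}$ uses hardmax with averaged ties.

Suppose $d_{\rm V}=1$, and identify $W_{\rm V}$ with a vector $v$. A *singleton* $[x]$ has output $v\cdot x$. For a *pair* $[a,b]$, the softmax output in the column of $x\in\{a,b\}$ is
$$\pi\,v\cdot a+(1-\pi)\,v\cdot b,\qquad \log\frac{\pi}{1-\pi}=(W_{\rm Q}(a-b))^\top W_{\rm K}x. \tag{1}$$
For hardmax, $\pi$ is $1$, $0$, or $1/2$ according as the last expression is positive, negative, or zero.

SOFTMAX-EXACT-FIT asks whether some real $\Theta$ gives $A_{\rm S}(X_t;\Theta)=Y_t$ on all $N$ samples of a rational dataset. For $\tau\in\{\rm S,H\}$, let $L_\tau(\Theta)$ be the total squared error and $E_\tau(\Theta)$ the largest absolute coordinate error.

All proofs take $d_{\rm V}=1$. Hardness for larger fixed $d_{\rm V}$ follows by repeating the target row, since the attention weights do not involve $W_{\rm V}$.

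### 2.2 HARDNESS ON ALMOST EVERY INPUT LIST

A *Gaussian input list* has $N_1$ singletons and $N_2$ pairs. Its tokens are independent $\mathcal N(0,I_n)$ vectors, with coordinates rounded to the nearest multiple of $2^{-n}$. The counts are efficiently computable functions of $n$, and $N=N_1+N_2$ is polynomially bounded. Tildes denote rounded tokens.

**Definition.** A decision or promise problem about datasets is *NP-hard on almost every Gaussian input list* if there are $c>0$ and a randomized polynomial-time algorithm as follows.

**Input:** *An input list $\mathcal X$ and a Max-Cut instance on at most $n^c$ vertices.*

**Output:** *Rational targets for $\mathcal X$.*

**Guarantee:** *With probability $1-o(1)$ over $\mathcal X$, the following holds for every such instance. With probability at least $9/10$ over the algorithm's coins, the resulting dataset has the same answer as the instance.*

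Thus a polynomial-time algorithm that handles all targets on $90\%$ of input lists would give $\mathrm{NP}\subseteq\mathrm{BPP}$. One typical list serves every graph. Hence even polynomial-size circuits tailored to one typical list in each dimension would give $\mathrm{NP}\subseteq\mathrm{P/poly}$.

We use four standard facts. See Vershynin (2018) for (F2) and (F3), and Blumer et al. (1989) for (F4).

- **(F1)** A nonzero polynomial of degree $d$ in the rounded coordinates vanishes with probability at most $d2^{-n}$. This is the Schwartz–Zippel bound, since no coordinate takes any value with probability above $2^{-n}$.
- **(F2)** An $L$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $s$ with probability at most $2e^{-s^2/(2L^2)}$.
- **(F3)** For $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix are within $\sqrt q+s$ of $\sqrt p$ with probability at least $1-2e^{-s^2/2}$.
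- **(F4)** Suppose a family of events has VC dimension at most $d$, and each event has probability at least $p$. With probability at least $1-e^{-d}$, a sample of $O_p(d)$ independent points meets every event.

### 2.3 TRACTABILITY BELOW $n$ SAMPLES

Put $\ell=\lfloor n/2\rfloor$ and $D=\ell\min(d_{\rm K},\ell)$. The scores of up to $D$ pairs can be set freely.

**Lemma 1 (Free scores).** *If $N_2\le D$, a Gaussian input list has the following property with probability $1-o(1)$. For any $v$, and any pair targets lying strictly between $v\cdot\tilde a_t$ and $v\cdot\tilde b_t$, some $W_{\rm Q},W_{\rm K}$ produce exactly these softmax outputs.*

*Proof.* Let $d=\min(d_{\rm K},\ell)$. Let $W_{\rm Q}$ read the first $d$ coordinates, with any further rows zero. By (1), the targets prescribe $2N_2$ linear equations in $W_{\rm K}$. Their coefficient matrices are $W_{\rm Q}(\tilde a_t-\tilde b_t)x^\top$ for $x\in\{\tilde a_t,\tilde b_t\}$. It suffices that these matrices be linearly independent. By (F1) applied to a minor, we need only exhibit one choice of tokens for which they are.

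Index the pairs by distinct $(i,j)$ with $i\le d$ and $j\le\ell$. Take $b=e_j$ and $a=e_j+e_i+e_{\ell+j}$. Then $W_{\rm Q}(a-b)=e_i$, so different values of $i$ use different rows. For each fixed $i$, the tokens are linearly independent. □

**Proposition 1.** *If $d_{\rm V}=1$, $N<n$, and $N_2\le D$, then with probability $1-o(1)$ every choice of targets admits an exact softmax fit.*

*Proof.* By (F1), for each $s$, the singletons, the sums $\tilde a_t+\tilde b_t$, and $\tilde a_s$ are linearly independent. Choose $v_0$ fitting the singletons. Choose $u$ orthogonal to the singletons and the sums, but to no $\tilde a_s$. As $\rho\to\infty$, the two values of each pair under $v_0+\rho u$ tend to opposite infinities. Now apply Lemma 1. □

### 2.4 SOURCE PROBLEM: MAX-CUT AS AN ELLIPSOID

**Problem (MAX-CUT).**

**Input:** *A simple graph on $m\ge8$ vertices with adjacency matrix $A$, and an integer $0\le K\le m^2/2$.*

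**Output:** *Decide whether some bipartition leaves at most $K$ edges uncut.*

This problem is NP-complete (Garey et al., 1976). Define
$$\delta=m^{-4},\qquad \Sigma=(1-\delta m)I_{2m}+\delta\begin{pmatrix}A&0\\0&A\end{pmatrix},\qquad R^2=m(1-\delta m)+2\delta K,\qquad \theta=\frac1{60m^5},$$
and write $\|x\|_\Sigma^2=x^\top\Sigma x$. Since $\|A\|\le m$, the eigenvalues of $\Sigma$ lie in $[1-2\delta m,1]$. Consequently
$$\tfrac12I\preceq\Sigma\preceq I,\qquad \sqrt{\det\Sigma}\ge1-2\delta m^2\ge\tfrac12,\qquad 2\le R\le\sqrt m. \tag{2}$$
Call $x\in\mathbb R^{2m}$ a *cover* if $\max(x_i,x_{m+i})\ge1$ for every $i\le m$. Call it a *cut vector* if $\{x_i,x_{m+i}\}=\{0,1\}$ for every $i\le m$.

**Lemma 2 (Ellipsoid form).** *In a yes-instance, some cut vector has $\|x\|_\Sigma\le R$. In a no-instance, every cover has $\|x\|_\Sigma\ge(1+20\theta)R$.*

*Proof.* A cut vector leaving $k$ edges uncut has squared norm $m(1-\delta m)+2\delta k$. This gives the first claim.

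Any cover can be written as $x=x'+u$, where $x'$ is a cut vector and $u\cdot x'\ge0$. In a no-instance,
$$\|x\|_\Sigma^2\ge R^2+2\delta-2\delta m^{3/2}\|u\|+\tfrac12\|u\|^2\ge R^2+2\delta-2\delta^2m^3\ge R^2+\delta.$$
Finally, $R^2+\delta\ge(1+m^{-5})R^2\ge(1+20\theta)^2R^2$. □

## 3 SOFTMAX EXACT-FIT IS NP-HARD ON GAUSSIAN INPUTS

From now on, $C$ is a large absolute integer, fixed in Lemma 3. We do not optimize it.

**Theorem 1 (Softmax attention is NP-hard on Gaussian inputs).** *Fix $0<\gamma<1$ and $d_{\rm V}\ge1$. Suppose*
$$n^\gamma\le r\le n,\qquad N_1=n-r,\qquad Cr\le N_2\le D.$$
*Then* SOFTMAX-EXACT-FIT *is NP-hard on almost every Gaussian input list. In particular, this holds:*

1. *for $d_{\rm K}=d_{\rm V}=1$, with $n-\lceil n^\gamma\rceil$ singletons and $C\lceil n^\gamma\rceil$ pairs;*
2. *for every $d_{\rm K}\ge3C$, with exactly two tokens per sample and any $N$ satisfying $Cn\le N\le D$.*

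The singletons will confine $v$ to an $r$-dimensional subspace. In Sections 3.1–3.4 we therefore work with $M=N_2$ pairs $(a_t,b_t)$ of independent, unrounded standard Gaussian vectors in $\mathbb R^r$, where $Cr\le M\le r^{O(1)}$. All estimates are for sufficiently large $r$, uniformly in the graph. Section 3.5 returns to rounded tokens.

### 3.1 THE REDUCTION

Pad the graph with isolated vertices so that $m=\lfloor r^{1/100}\rfloor$. Then $\theta\ge r^{-1/20}/60$. We use three scales:
$$\Delta=\frac1{rM},\qquad \varepsilon=\frac1{r^3M},\qquad \mu=\frac1{r^4M}.$$

The first $m$ pairs represent the vertices. Set
$$S=[a_1,\dots,a_m,b_1,\dots,b_m],\qquad F=S(S^\top S)^{-1/2},\qquad T=(S^\top S/r)^{1/2}.$$
The columns of $F$ are orthonormal, and $S^\top=\sqrt r\,TF^\top$. The *reference vector* $v^*$ is the unit vector in the direction of $(I-FF^\top)e_1$. It satisfies $S^\top v^*=0$.

For $t>m$, take the orthogonal decomposition
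$$a_t=Fg_t+\xi_tv^*+z_t,\qquad g_t=F^\top a_t,\quad \xi_t=v^*\cdot a_t.$$
Draw independent uniform numbers $u_t\in[0,1]$. Let $J$ consist of the indices $t>m$ such that
$$|\xi_t|\le1,\qquad v^*\cdot b_t\le-2,\qquad u_t\le\exp\!\big(-\tfrac12g_t^\top(\Sigma^{-1}-I)g_t\big). \tag{3}$$
The last test is rejection sampling from $\mathcal N(0,I)$ to $\mathcal N(0,\Sigma)$, and it accepts with probability $\sqrt{\det\Sigma}$. Thus, given $S$, each index joins $J$ independently, with probability at least an absolute constant. Given also that $t\in J$, the variables $g_t,\xi_t,z_t,b_t$ are independent and $g_t\sim\mathcal N(0,\Sigma)$.

For $x\in\mathbb R^{2m}$, define
$$\varphi(x)=\inf_{w:\,F^\top w=x}\ \max_{t\in J}\,(-w\cdot a_t),\qquad \omega=\frac{\varphi(e_1)}{\|e_1\|_\Sigma},\qquad h=(1+6\theta)\omega R.$$
The function $\varphi$ describes the image under $F^\top$ of the polyhedron $\{w:-w\cdot a_t\le1\text{ for }t\in J\}$. One linear program determines $\omega$.

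Each pair receives a *threshold* $y_t$. For Theorem 1, this will be its target in both columns.

| Group | Indices | Threshold $y_t$ | Purpose |
|---|---|---|---|
| 1 | $t\le m$ | $\varepsilon\sqrt r$ | choose a side for vertex $t$ |
| 2 | $t\in J$ | $\xi_t-\varepsilon h$ | impose one linear inequality |
| 3 | all others | $v^*\cdot(a_t+b_t)/2$ | leave slack near $v^*$ |

### 3.2 THE PROJECTION IS NEARLY AN ELLIPSOID

Call the tokens *regular* if the following conditions hold. None involves the graph.

- **(R1)** Every token has norm at most $2\sqrt r$. Also $\|T-I\|\le2r^{-1/4}$ and $\|F^\top e_1\|\le1/2$.
- **(R2)** For $t>m$, each of $|v^*\cdot a_t|$, $|v^*\cdot b_t|$, and $|v^*\cdot(a_t-b_t)|$ is at least $\Delta$.
- **(R3)** For distinct $s,t>m$, we have $\|z_t\|^2\ge r/2$ and $|z_s\cdot z_t|\le r^{3/4}$.

The tokens are regular with probability $1-o(1)$. For (R1), use (F2), (F3), and $\mathbb E\|F^\top e_1\|^2=2m/r$. Condition (R2) fails with probability at most $3M\Delta=3/r$, by the bound on the Gaussian density. Given $S$, the $z_t$ are independent standard Gaussians in dimension $r-2m-1$. Hence (R3) fails with probability at most $M^2e^{-\Omega(\sqrt r)}$.

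We record one consequence of (R1):
$$\|x\|\le2\sqrt m\quad\Longrightarrow\quad\|Tx-x\|\le\theta. \tag{4}$$

**Lemma 3 (Every direction is tested).** *If $C$ is large enough, the following holds with probability at least $1-e^{-r}$. For every unit vector $u$ and every $v$ with $\|v-v^*\|\le1/2$:*

*(a) some $t>m$ has $u\cdot a_t\ge13$, $u\cdot b_t\ge13$, and $|v^*\cdot(a_t-b_t)|\le2$;*

*(b) some $t\in J$ has $u\cdot a_t\le-1/2$ and $v\cdot b_t\le-2$.*

*Proof.* Condition on $S$. For a single sample $(a_t,b_t,u_t)$, each event is an intersection of at most four halfspaces, intersected in case (b) with the fixed set (3). These events have VC dimension $O(r)$. By (F4), it suffices to bound their probabilities below by an absolute constant.

For (a), the vectors $a_t+b_t$ and $a_t-b_t$ are independent. Require $u\cdot(a_t+b_t)\ge28$, which has constant probability. Also require $|u\cdot(a_t-b_t)|\le2$ and $|v^*\cdot(a_t-b_t)|\le2$. Each of these has probability above $0.8$, so both hold with probability above $0.6$.

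For (b), condition on $t\in J$ and put $p=u\cdot v^*$. Then $u\cdot a_t=p\xi_t+G$, where $G$ is an independent centered Gaussian of variance at least $(1-p^2)/2$. With probability at least an absolute constant,
$$p\xi_t\le-|p|/2,\qquad G\le-\sqrt{1-p^2}/2,$$
and then $u\cdot a_t\le-1/2$.

Next write $v=qv^*+v'$ with $v'\perp v^*$, so that $q\ge1/2$. Independently of $a_t$, the inequalities $v^*\cdot b_t\le-4$ and $v'\cdot b_t\le0$ hold with probability at least an absolute constant. They give $v\cdot b_t\le-2$. □

Part (b) implies
$$\max_{t\in J}(-w\cdot a_t)\ge\|w\|/2\qquad\text{for all }w. \tag{5}$$
So the infimum defining $\varphi$ is attained, and $\varphi(x)\ge\|x\|/2$. For regular tokens, the choice $w=Fe_1$ gives $\varphi(e_1)\le2\sqrt r$. Together with (2), these bounds yield
$$\omega R\ge1,\qquad 0<h\le r. \tag{6}$$

Call the outcome *good* if the tokens are regular, the conclusion of Lemma 3 holds, and
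$$(1-\theta)\,\omega\|x\|_\Sigma\le\varphi(x)\le(1+\theta)\,\omega\|x\|_\Sigma\qquad\text{for all }x. \tag{7}$$

**Lemma 4 (Ellipsoid Lemma).** *For each Max-Cut instance, the probability that the tokens are regular but the outcome is not good is at most $\exp(-r^{1/9})$.*

*Proof.* Condition on $S$, $J$, and $(\xi_t,z_t)_{t\in J}$. This fixes the set
$$\Lambda=\Big\{\lambda\in\mathbb R_{\ge0}^J:\ \sum_t\lambda_t=1,\ \ \sum_t\lambda_t(\xi_tv^*+z_t)=0\Big\}.$$
The vectors $g_t$, $t\in J$, remain independent with law $\mathcal N(0,\Sigma)$. We may assume that (R3) holds on $J$. We may also assume that $\Lambda$ is nonempty, since otherwise a separating hyperplane contradicts (5). Linear programming duality gives
$$\varphi(x)=\max_{\lambda\in\Lambda}\sum_{t\in J}\lambda_t(-g_t\cdot x). \tag{8}$$

Every $\lambda\in\Lambda$ has small Euclidean norm. Indeed, taking the inner product of $\sum_s\lambda_sz_s=0$ with $z_t$ gives $\lambda_t\,r/2\le r^{3/4}$. Hence
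$$\|\lambda\|^2\le\max_t\lambda_t\le2r^{-1/4}.$$
The function $f(y)=\max_{\lambda\in\Lambda}\lambda\cdot y$ is therefore $\sqrt2\,r^{-1/8}$-Lipschitz.

Let $\omega_0$ be the mean of $f$ at a standard Gaussian vector, and put $\kappa=r^{-1/16}$. If $\|x\|_\Sigma=1$, then $(-g_t\cdot x)_{t\in J}$ is standard Gaussian. By (F2),
$$\Pr\big[|\varphi(x)-\omega_0|>\kappa\big]\le2\exp(-r^{1/8}/4).$$
The unit sphere of $\|\cdot\|_\Sigma$ has a $\kappa$-net of size at most $(3/\kappa)^{2m}=\exp(O(r^{1/100}\log r))$. Take a union bound over this net and add the failure probability of Lemma 3. The total is at most $\exp(-r^{1/9})$.

Suppose neither failure occurs. Let $\Phi\ge1/2$ be the maximum of $\varphi$ on that sphere. By (8), $\varphi$ is sublinear, so it is $\Phi$-Lipschitz for $\|\cdot\|_\Sigma$. Any two of its values on the sphere therefore differ by at most $2\kappa+2\kappa\Phi\le6\kappa\Phi$. All these values, including $\omega$, lie in $[(1-6\kappa)\Phi,\Phi]$. Since $\kappa=o(\theta)$, this proves (7). □

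### 3.3 SOUNDNESS

We first confine the value map to a small neighborhood of $v^*$. There the Group 2 constraints become linear, and the Ellipsoid Lemma applies.

**Lemma 5 (Soundness).** *Suppose the outcome is good, and $v\in\mathbb R^r$ satisfies*
$$\min(v\cdot a_t,v\cdot b_t)\le\max(v^*\cdot a_t,v^*\cdot b_t)+3+\|v\|\qquad\text{for all }t>m. \tag{9}$$
*Then $\|v-v^*\|\le1/2$. If in addition*
$$\max(v\cdot a_t,v\cdot b_t)\ge y_t-\mu\qquad\text{throughout Groups 1 and 2}, \tag{10}$$
*then the Max-Cut instance is a yes-instance.*

*Proof.* Write $w=v-v^*=\|w\|u$ with $u$ a unit vector. At the index given by Lemma 3(a), inequality (9) yields
$$13\|w\|-2\le3+\|v\|\le4+\|w\|.$$
Thus $\|w\|\le1/2$.

Now assume (10). For $t\in J$ we have $y_t-\mu>-3/2$. The index given by Lemma 3(b) has $v\cdot b_t\le-2$, so it must satisfy (10) through $a_t$. Hence
$$-\|w\|/2\ge w\cdot a_t\ge-\varepsilon h-\mu,$$
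and so $\|w\|\le3\varepsilon r$. It follows that every $t\in J$ has $v\cdot b_t\le-2+6\varepsilon r^{3/2}<-3/2$. All of Group 2 therefore satisfies (10) through $a_t$:
$$-w\cdot a_t\le\varepsilon h+\mu\qquad(t\in J).$$

Put $x=F^\top w/\varepsilon$. By (6),
$$\varphi(x)\le h+1/r\le(1+7\theta)\omega R.$$
Then (7) gives $\|x\|_\Sigma\le(1+9\theta)R$, and (2) gives $\|x\|\le2\sqrt m$.

The Group 1 values are the entries of $S^\top v=\varepsilon\sqrt r\,Tx$. By (10), $\max((Tx)_i,(Tx)_{m+i})\ge1-\theta$ for each $i$. By (4), $x/(1-2\theta)$ is a cover. Its $\Sigma$-norm is at most
$$\frac{1+9\theta}{1-2\theta}R<(1+20\theta)R.$$
Lemma 2 now excludes a no-instance. □

### 3.4 COMPLETENESS

**Lemma 6 (Completeness).** *Suppose the outcome is good and the instance is a yes-instance. Then some $v$ with $\|v-v^*\|\le2\varepsilon r$ satisfies, for every $t$,*
$$\min(v\cdot a_t,v\cdot b_t)+\mu\le y_t\le\max(v\cdot a_t,v\cdot b_t)-\mu.$$
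*In Groups 1 and 2, the larger value is also at most $y_t+\Delta$.*

*Proof.* Take the cut vector $x'$ from Lemma 2, and put $x=(1+3\theta)x'$. By (7) and (6),
$$\varphi(x)\le(1+5\theta)\omega R\le h-\theta.$$
Let $w$ attain $\varphi(x)$, and set $v=v^*+\varepsilon w$. By (5), $\|w\|\le2r$. Passing from $v^*$ to $v$ therefore changes each token's value by at most $4\varepsilon r^{3/2}=o(\Delta)$.

*Group 1.* The values are the entries of $\varepsilon\sqrt r\,Tx$. By (4), one value in each pair is at least $(1+2\theta)\varepsilon\sqrt r$, and the other is at most $\theta\varepsilon\sqrt r$.

*Group 2.* We have $v\cdot a_t\ge\xi_t-\varepsilon(h-\theta)\ge y_t+\mu$. Also $v\cdot b_t\le-2+o(1)$, whereas $y_t\ge-1-o(1)$.

*Group 3.* By (R2), the two reference values lie on opposite sides of $y_t$, at distance at least $\Delta/2$.

The final claim follows because the values move by $o(\Delta)$ and $\varepsilon h=o(\Delta)$. □

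### 3.5 ROUNDED TOKENS AND PROOF OF THEOREM 1

Consider a Gaussian input list with $n-r$ singletons and $M$ pairs. Let $U$ be the orthogonal complement of the rounded singletons. By (F1), $\dim U=r$ with probability $1-o(1)$. Identify $U$ with $\mathbb R^r$ through an orthonormal basis determined by the singletons.

Let $a_t,b_t$ be the projections onto $U$ of the unrounded pair tokens. They are independent standard Gaussians, so the preceding construction applies. For $v\in U$,
$$|v\cdot\tilde a_t-v\cdot a_t|\le2^{-n/2}\|v\|,\qquad |v\cdot\tilde b_t-v\cdot b_t|\le2^{-n/2}\|v\|. \tag{11}$$

Call a run of the reduction *accurate* if it finds $J$ correctly and computes all thresholds and reference values within $2^{-n/4}$. Appendix A gives a polynomial-time implementation from the rounded tokens. The probability that the tokens are regular but the run is inaccurate is $O(M2^{-n/2})$.

For any $v\in\mathbb R^n$, let $I_t(v)$ be the closed interval with endpoints $v\cdot\tilde a_t$ and $v\cdot\tilde b_t$.

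**Proposition 2.** *Let $r\to\infty$, with $r\le n$ and $Cr\le M\le r^{O(1)}$. With probability $1-o(1)$ over the input list, the following holds for every instance on $m$ vertices. With conditional probability at least $9/10$, the outcome is good and the run is accurate. In that event, the computed thresholds satisfy $|\hat y_t|\le3\sqrt r$, and:*

1. *in a yes-instance, some $v\in U$ has $\hat y_t$ in the interior of $I_t(v)$ for every $t$;*
2. *in a no-instance, every $v\in U$ has $\operatorname{dist}(\hat y_t,I_t(v))>\mu/2$ for some $t$.*

*Proof.* Regularity and $\dim U=r$ do not depend on the instance, and they fail with probability $o(1)$. There are at most $m^22^{m^2}$ instances, and $m^2\le r^{1/50}$. The remaining failure probabilities, summed over all instances, total at most
$$m^22^{m^2}\big(\exp(-r^{1/9})+O(M2^{-n/2})\big)=o(1).$$
Condition all these probabilities on the rounded list and apply Markov's inequality to their sum. This gives the first assertion.

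The bound on $\hat y_t$ follows from (R1). Claim 1 follows from Lemma 6 and (11), since $2^{-n/4}=o(\mu)$.

For claim 2, suppose all distances are at most $\mu/2$. For $t>m$, the threshold $y_t$ is at most the larger reference value, so (11) gives (9). Hence $\|v\|\le3/2$ by Lemma 5. A second use of (11) gives (10), and Lemma 5 yields a contradiction. □

*Proof of Theorem 1.* Give each singleton the target $0$, and give pair $t$ the target $(\hat y_t,\hat y_t)$. In a yes-instance, Proposition 2 and Lemma 1 supply an exact fit. Conversely, any exact fit has $v\in U$ and $\hat y_t\in I_t(v)$ for every $t$. Proposition 2 excludes this in a no-instance. The reduction handles graphs with $\lfloor n^{\gamma/100}\rfloor$ vertices, as required. □

## 4 APPROXIMATE FITTING REMAINS NP-HARD

We first move the thresholds from the pair targets into the singleton targets. This spreads the instance over almost all samples and makes the loss gap depend on $r$ alone.

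**Theorem 2 (Mean squared loss).** *Fix $0<\alpha\le1$ and $d_{\rm K},d_{\rm V}\ge1$. Let $r=\lceil n^{\alpha/19}\rceil$, $N_1=n-r$, and $N_2=Cr$. On almost every Gaussian input list, it is NP-hard to distinguish datasets with an exact softmax fit from those with*
$$\inf_\Theta L_{\rm S}(\Theta)/N\ge n^{-\alpha}.$$
*All targets lie in $[-1,1]$, and all pair targets are zero.*

Put $M=Cr$. Let $\tilde X_1$ and $\tilde X_2$ have the singleton tokens and the pair tokens, respectively, as rows.

**Lemma 7 (Transfer between samples).** *For these sample counts, the following hold with probability $1-o(1)$.*

*(a) For every $v'\in\mathbb R^n$, some $v\in U$ satisfies $\|\tilde X_2(v'-v)\|\le2\sqrt n\,\|\tilde X_1v'\|$.*

*(b) For every $x_2\in\mathbb R^{2M}$, the system $\tilde X_2v_0=x_2$ is solvable. A solution minimizing $\|\tilde X_1v_0\|$ satisfies $\|\tilde X_1v_0\|_\infty\le36M\|x_2\|/n$.*

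*Proof.* Put $j=2M-r$, and let $X$ be the $(n+j)\times n$ matrix of all unrounded tokens. The orthogonal complement of its column space is a uniformly random $j$-dimensional subspace. We may therefore realize it as the row space of a standard Gaussian matrix $Z=[Z_1\ Z_2]$, with $j$ rows and blocks of $n-r$ and $2M$ columns.

By (F2) and (F3), the following bounds hold with probability $1-o(1)$, each with additive slack at least one:

- the singular values of $Z_1$ lie in $[\sqrt n/2,\,2\sqrt n]$;
- the singular values of $Z_2$ lie in $[1,\,3\sqrt M]$;
- every column of $Z_1$ has norm at most $3\sqrt M$.

The second bound uses $\sqrt{2M}-\sqrt j=\Omega(\sqrt r)$.

We next account for rounding. The squared distance of each column of $X$ from the span of the others has law $\chi^2_{j+1}$. With probability $1-o(1)$ all these distances exceed one, and then $\sigma_{\min}(X)\ge n^{-1/2}$. The rounded matrix $\tilde X$ thus has full column rank. If $P$ is the orthogonal projection onto its column space, then
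$$\|ZP\|\le\frac{\|Z(\tilde X-X)\|}{\sigma_{\min}(\tilde X)}=o(1).$$
Replace $Z$ by $Z(I-P)$. The three bounds still hold. In particular $Z$ has rank $j$, so its kernel is exactly the column space of $\tilde X$.

For (a), put $x_i=\tilde X_iv'$, so that $Z_2x_2=-Z_1x_1$. The projection $x_2'$ of $x_2$ onto $\ker Z_2$ satisfies
$$\|x_2-x_2'\|\le\|Z_2x_2\|\le2\sqrt n\,\|x_1\|.$$
Since $(0,x_2')\in\ker Z$, this vector equals $\tilde Xv$ for some $v\in U$.

For (b), the shortest $x_1$ with $(x_1,x_2)\in\ker Z$ is $-Z_1^\top(Z_1Z_1^\top)^{-1}Z_2x_2$. Each of its entries has magnitude at most $3\sqrt M\cdot(4/n)\cdot3\sqrt M\,\|x_2\|$. □

*Proof of Theorem 2.* Compute the thresholds of Proposition 2, and put $H=n/r^3$. Let $x_2$ have both entries of pair $t$ equal to $-H\hat y_t$. Find $v_0$ as in Lemma 7(b), by exact rational linear algebra.

Give the singletons the targets $\tilde X_1v_0$, and give every pair the target $(0,0)$. Since $\|x_2\|=O(Hr)$, the singleton targets have magnitude $O(Hr^2/n)=O(1/r)$. They therefore lie in $[-1,1]$.

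*Completeness.* Take $v$ from Proposition 2, and use the value map $v_0+Hv$. It fits the singletons. The values of pair $t$ are
$$H(v\cdot\tilde a_t-\hat y_t),\qquad H(v\cdot\tilde b_t-\hat y_t).$$
They have strictly opposite signs, so Lemma 1 gives an exact fit.

*Soundness.* Suppose $L_{\rm S}(\Theta)/N\le\nu^2$, where $\nu=r^{-9}$. Write the value map as $v_0+Hv'$. Since $N\le2n$ and each pair output lies between its two values,
$$\|\tilde X_1v'\|\le\frac{\sqrt{2n}\,\nu}{H},\qquad \operatorname{dist}(\hat y_t,I_t(v'))\le\frac{\sqrt{2n}\,\nu}{H}\quad\text{for all }t.$$
Lemma 7(a) gives $v\in U$ such that, for every $t$,
$$\operatorname{dist}(\hat y_t,I_t(v))\le(1+2\sqrt n)\frac{\sqrt{2n}\,\nu}{H}\le4r^{-6}<\frac1{2Cr^5}=\frac\mu2.$$
Proposition 2 excludes this in a no-instance. The mean loss is then at least $r^{-18}\ge n^{-\alpha}$. □

For coordinatewise fitting, we can dispense with both the singletons and the bound $N_2\le D$.

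**Theorem 3 (Fixed tolerance).** *Fix a rational $\eta\in(0,1]$, dimensions $d_{\rm K},d_{\rm V}\ge1$, and $\tau\in\{\rm S,H\}$. Let every sample have exactly two tokens, with $Cn\le N\le n^{O(1)}$. On almost every Gaussian input list, it is NP-hard to distinguish*
$$\inf_\Theta E_\tau(\Theta)<\eta\qquad\text{from}\qquad\inf_\Theta E_\tau(\Theta)\ge\eta+\frac1{2n^4N}.$$

*Proof.* Use Section 3 with $r=n$ and $M=N$. By Proposition 2, we may assume a good outcome and an accurate run.

*Mark* both columns of each Group 1 pair and the second column of each Group 2 pair. Give a marked column the target $y_t+\eta$. Give an unmarked column, belonging to the token $x\in\{a_t,b_t\}$, the target
$$\begin{cases}\max(v^*\cdot a_t,\,v^*\cdot b_t),&v^*\cdot x<0,\\ \min(v^*\cdot a_t,\,v^*\cdot b_t),&v^*\cdot x>0.\end{cases}$$
By (R2), the reduction finds these signs correctly. It outputs all targets to within $2^{-n/4}$.

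*Completeness.* Take $v$ from Lemma 6, and set
$$W_{\rm V}=W_{\rm Q}=v^\top,\qquad W_{\rm K}=(-v^*+\varepsilon F\mathbf 1)^\top,$$
with zero rows added if $d_{\rm K}>1$. The keys in Group 1 are the entries of $\varepsilon\sqrt r\,T\mathbf 1$, which exceed $\varepsilon$ by (4). On any other token $x$, the term $\varepsilon F\mathbf 1$ contributes $o(\Delta)$. By (R2), its key has magnitude at least $\Delta/2$ and sign opposite to $v^*\cdot x$. Rounding changes none of these signs.

A hardmax column returns the larger value when its key is positive, and the smaller value when its key is negative. Unmarked columns therefore have error $o(1)$. Every marked column has a positive key. By Lemma 6 and (11), its output lies in $[y_t+\mu/2,\,y_t+2\Delta]$, so its error is strictly below $\eta$. Thus $E_{\rm H}<\eta$.

Multiplying $W_{\rm Q}$ by a factor tending to infinity makes the softmax outputs converge to these outputs. A large finite factor gives $E_{\rm S}<\eta$.

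*Soundness.* Suppose $E_\tau(\Theta)<\eta+\mu/2$, and let $v$ be the value map. Each output lies in $I_t(v)$. For $t>m$ the first column is unmarked, so its error bound and (11) give (9). Hence $\|v\|\le3/2$. The marked columns and (11) then give (10). By Lemma 5, the instance is a yes-instance. Finally, $\mu/2=1/(2n^4N)$. □

## 5 CONCLUDING REMARKS

The NP-hardness of two-token softmax attention does not depend on specially related tokens. In the regimes above, almost every Gaussian input list supports a reduction through its targets. Our soundness arguments use only that an output is a convex combination of values, so no richer scoring rule can fit the no-instances.

**Scalar exact fitting without singletons.** At $d_{\rm K}=1$, Theorems 1 and 2 use one-token samples. Replacing $[x]$ by $[x,x]$, as in Anonymous (2026), gives exactly two tokens but makes them equal. For independent tokens and $d_{\rm K}=d_{\rm V}=1$, we prove hardness at a fixed tolerance and leave exact fitting open.

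**Constant gaps.** Theorem 2 gives every fixed inverse-polynomial gap. We do not know whether a constant mean squared loss gap with bounded targets is NP-hard on Gaussian inputs.

## A IMPLEMENTATION IN FINITE PRECISION

**The basis of $U$.** Compute a rational basis of $U$, orthogonalize it exactly, and normalize it to $2n$ binary places. This takes polynomial time. From the rounded pair tokens we then obtain the coordinates of $a_t,b_t$ with error $n^{O(1)}2^{-n}$.

**The set $J$.** Under (R1), the matrix $S^\top S/r$ is within $o(1)$ of the identity, so a binomial series computes its inverse square root. The vector normalized to obtain $v^*$ has norm at least $\sqrt3/2$. Consequently $F$, $v^*$, the reference values, and the acceptance probabilities in (3) have polynomially bounded sensitivity to the token coordinates. They can be computed within $2^{-n/2}$ in polynomial time.

The algorithm draws the first $n$ binary digits of each $u_t$. A test in (3) can be decided incorrectly only if its two sides differ by $O(2^{-n/2})$. The variables $\xi_t$ and $v^*\cdot b_t$ are standard Gaussian, and $u_t$ is uniform and independent of $g_t$. The probability of any such near-equality is therefore $O(M2^{-n/2})$.

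**The thresholds.** The algorithm approximates
$$\min_{w'\in[-r,r]^r}\ \max_{t\in J}\ \Big(-\big(Fe_1+(I-FF^\top)w'\big)\cdot a_t\Big)$$
by solving this linear program with its rational approximations of the coefficients. The domain is a fixed box, so the optimal value changes by at most $r^{O(1)}2^{-n/2}$.

On a good outcome this value equals $\varphi(e_1)$, because (5) bounds the norm of a minimizer by $2\varphi(e_1)\le4\sqrt r\le r$. On other outcomes, which Proposition 2 discards, we use this value in place of $\varphi(e_1)$ when defining the thresholds, with value $0$ if $J$ is empty. The remaining arithmetic and square roots give every $y_t$ within $2^{-n/4}$.

On irregular inputs the algorithm is stopped at the same polynomial time bound, and its output may be arbitrary.
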